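# Blind identification of arbitrary linear systems from diverse inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown convolution can be recovered from its responses to unknown inputs if those inputs lie in known random subspaces. This note shows that the same is true for every linear model of a linear system. Let the system belong to any known $d$-dimensional space of matrices, and let $N$ inputs lie in known Gaussian subspaces of dimension $K$. A short sequence of convex programs recovers all the inputs, stably, once the stable rank of the system exceeds a constant multiple of $K+d/N$, up to an additive polylogarithmic term. This is the number of unknowns per input, and it is optimal up to the constant. Nothing is assumed about the space of matrices or about the energies of the inputs. With about $K+\sqrt d$ noiseless inputs or more, the stable rank can be replaced by the rank, so that no incoherence or conditioning hypothesis remains. The system itself is recovered whenever it could have been recovered with the inputs known.**

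## I. Introduction

Let $\mathcal H$ be a known $d$-dimensional linear space of real $M\times L$ matrices. An unknown $H\in\mathcal H$ produces the outputs

$$y_n=Hx_n+e_n,\qquad x_n=C_nm_n,\qquad n\in[N].\tag{1}$$

The $L\times K$ matrices $C_n$ are known and have independent $\mathcal N(0,1)$ entries. The system $H$ and the nonzero messages $m_n\in\mathbb R^K$ are fixed before the $C_n$ are drawn, and $e_n$ is noise. We seek $H$ and $m=(m_1,\dots,m_N)$, up to the rescaling $(H/\alpha,\alpha m)$.

Ahmed, Cosse and Demanet [1] studied this problem for circulant $H$, as a model of coded transmission over an unknown channel. Their point was that diversity of the inputs can stand in for prior knowledge of the filter. Many systems are not convolutions: channels have Doppler spread, blurs vary across an image, samples are aliased, and sensors are coupled. We ask how much structure the system needs for diversity to work, and find that it needs none beyond a count of its parameters.

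The closest earlier guarantees concern convolutions. The theorem announced in [1] uses nuclear norm minimization, and defers the proofs of its two main lemmas. The long version [2] assumes a sparse filter, while [3] treats general filters with $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$, up to coherences and logarithms. For an invertible filter, the equations are linear in the inverse filter [4]. A single input suffices when the filter lies in a small incoherent subspace [5], [6], [7].

For general families, there are message passing algorithms [8], and there are uniqueness theorems for generic bilinear maps [9] and for countable families [10]. The case of *known* inputs is called matrix probing or operator identification [11], [12]. We know of no earlier efficient recovery guarantee for (1) with an arbitrary $\mathcal H$.

The arguments used for convolutions do not extend. The system may have no inverse, and nuclear norm minimization can fail even when data are plentiful (Section IV). Also, the map $T\mapsto(Tx_n)_n$ may be singular or arbitrarily ill-conditioned on $\mathcal H$, so there is no near-isometry on the tangent space. We replace the near-isometry by a bound on an angle, which holds for every $\mathcal H$.

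Two quantities govern recovery. For a space $\mathcal E$ of matrices with $M$ rows and Frobenius-orthonormal basis $\{E_j\}$, put $\Lambda(\mathcal E)=\sum_jE_jE_j^\top$. This does not depend on the basis. Writing $\mathcal HX=\{TX:T\in\mathcal H\}$, define

$$\operatorname{sr}(H)=\frac{\|H\|_F^2}{\|H\|^2},\qquad 
\nu=\sup_X\frac{\operatorname{tr}\big(H^\top\Lambda(\mathcal HX)H\big)}{\|H\|_F^2},\tag{2}$$

where $X$ ranges over all matrices with $L$ rows. The first is the stable rank. The second is a weighted number of unknown parameters per output coordinate. Since $\operatorname{tr}\Lambda(\mathcal HX)\le d$, we always have

$$\nu\le d/\operatorname{sr}(H).\tag{3}$$

For convolutions, $\nu\le1$ and $\operatorname{sr}(H)=L/\mu_h^2$, where $\mu_h$ is the coherence used in [1].

The algorithm takes a parameter $s\le\operatorname{sr}(H)$. Put $\bar y_n=y_n/\|y_n\|$ and $\varepsilon=10^{-4}$, and let $\kappa$ be the absolute constant in Theorem 2 below.

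**Step 1: anchors.** For $I\subset[N]$, define the following.

- $\Pi$ is the orthogonal projector onto the eigenvectors of $\Lambda(\mathcal H)$ with eigenvalue at most $|I|$.
- $Q(T)=\sum_{n\in I}\|T^\top\Pi\bar y_n\|^2$ is a quadratic form on $\mathcal H$.
- $\mathcal R$ is the orthogonal projector of $\mathcal H$ onto the eigenvectors of $Q$ with eigenvalue at most $\tau=|I|/(\varepsilon^2s)$.
- $Z$ is the $K|I|\times d$ matrix, in an orthonormal basis of $\mathcal H$, of the map $T\mapsto\big(C_n^\top(\mathcal RT)^\top\Pi\bar y_n\big)_{n\in I}$.

With $V_{nn}$ denoting the $K\times K$ diagonal blocks of $V$, solve

$$\text{maximize }\operatorname{tr}(Z^\top VZ)\quad\text{subject to }V\succeq0,\ \operatorname{tr}V_{nn}\le1\ \ (n\in I).\tag{4}$$

View a top unit eigenvector of $Z^\top VZ$ as an element of $\mathcal H$. Its Frobenius projection onto $\{T\in\mathcal H:\|T\|\le s^{-1/2}\}$ is the anchor $H_I$.

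**Step 2: a convex region.** If $s\ge\kappa d$, let $H_n=H_{[N]}$ for all $n$. Otherwise, split $[N]$ into two halves and compute both anchors. Choose their signs so that their inner product is nonnegative, and let $H_n$ be the anchor of the half *not* containing $n$. Set

$$\mathcal D=\{T\in\mathcal H:\ \|(T-H_n)C_n\|\le1/200\ \text{ for all }n\}.$$

**Step 3: alternation.** Starting from any $T^{(0)}\in\mathcal D$, let $z_n^{(t)}=(T^{(t)}C_n)^\dagger\bar y_n$, and obtain $T^{(t+1)}$ from

$$\underset{T\in\mathcal D,\ \gamma\in\mathbb R}{\text{minimize}}\ \ \sum_n\|TC_nz_n^{(t)}-\gamma\bar y_n\|^2.\tag{5}$$

After $t$ rounds, output $\hat H=T^{(t)}$ and $\hat m_n=\|y_n\|z_n^{(t)}$.

Each operation is linear algebra or a semidefinite program of polynomial size. We treat these operations as exact.

## II. Main Result

Throughout, $\beta\ge1$ and $\ell=\beta+\log(LMN)$. The main result says that the inputs can be computed as soon as each output has a constant times more effective dimensions than its share of the unknowns.

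**Theorem 1.** *The following holds for every $\mathcal H$, with absolute constants in $\gtrsim$ and $\mathcal O(\cdot)$. Let $e_n=0$, and suppose that either*

$$\operatorname{sr}(H)\gtrsim K+\beta d/N+\ell^3,\tag{a}$$

*or*

$$\operatorname{rank}(H)\gtrsim K+d/N+\ell^3\quad\text{and}\quad N\gtrsim K+\sqrt d+\ell^3.\tag{b}$$

*Then, with probability $1-\mathcal O(e^{-\beta})$, all $N$ messages can be computed up to one common scalar, to any relative accuracy $\zeta\in(0,1/2)$, using $\mathcal O(\log(N/\zeta))$ convex programs of polynomial size.*

Once the inputs are found, $H$ solves the linear equations $Tx_n=y_n$, $T\in\mathcal H$. It is therefore recovered, up to the reciprocal scalar, whenever knowing the inputs would have determined it. Condition (a) allows any $N\ge1$. Condition (b) allows an arbitrarily ill-conditioned system.

No method can improve the quantity $K+d/N$ by more than a constant factor.

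**Proposition 1.** *Let $2\le K\le r$ and $L\ge\max(r,N)$. There are $\mathcal H$ and $H\in\mathcal H$ with*

$$\operatorname{sr}(H)=\operatorname{rank}(H)=r\ge K-1+(d-1)/N$$

*for which, almost surely, the noiseless data do not determine the messages up to a scalar.*

*Proof.* Let $H=[I_r\ 0]$. Let $\mathcal H$ be spanned by $H$ and all matrices supported on the first $r-K+1$ rows and first $N$ columns. The last $K-1$ rows of $HC_1$ have a nonzero null vector, almost surely not parallel to $m_1$. Add a small multiple of it to $m_1$. The last $K-1$ coordinates of every output are unchanged. The first $N$ coordinates of the new inputs still form an invertible $N\times N$ matrix, so the free block can be chosen to restore the other output coordinates. ∎

Theorem 1 follows from a finer statement, which includes noise.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Suppose that*

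$$\kappa(K+\ell^3)\le s\le\operatorname{sr}(H),\qquad\text{and either}\quad N\ge\kappa(\nu+\beta)\quad\text{or}\quad s\ge\kappa d.$$

*Suppose also that the pairs $(C_n,e_n)$ are independent across $n$, and that $\|e_n\|\le\sigma\|Hx_n\|$ with $\sigma^2\le1/(\kappa\ell)$. Then, with probability $1-\mathcal O(e^{-\beta})$, for every $t\ge1$ there is $\alpha\ne0$ such that the output after $t$ rounds obeys*

$$\frac1N\sum_n\left(\frac{\|\alpha\hat m_n-m_n\|^2}{\|m_n\|^2}+\frac{\|(\alpha^{-1}\hat H-H)x_n\|^2}{\|Hx_n\|^2}\right)\lesssim16^{-t}+\sigma^2.\tag{6}$$

The noise $e_n$ may depend arbitrarily on $C_n$, which covers quantization and model mismatch.

## III. Mathematical Argument

### A. Conventions and three lemmas

Assume the hypotheses of Theorem 2 and put $\theta=\kappa^{-1/2}$. Implied constants are absolute and do not depend on $\kappa$, which is chosen last. The algorithm sees only the $\bar y_n$ until its final rescaling, and (6) is scale invariant. We may therefore take $\|H\|_F=\|m_n\|=1$. Then $X=[x_1,\dots,x_N]$ is standard Gaussian and, using (3),

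$$\|H\|^2\le\frac1s,\qquad\max\Big\{\frac{K+\ell^3}{s},\ \frac\nu N,\ \sigma^2\ell\Big\}\le\theta^2.$$

Let the columns of $U_n$ be an orthonormal basis of $m_n^\perp$, and put $G_n=C_nU_n$. The $G_n$ are standard Gaussian and independent of $X$, and

$$C_n=x_nm_n^\top+G_nU_n^\top.\tag{7}$$

For a random variable $f$, write $[f]=(\mathbb E|f|^\beta)^{1/\beta}$. Then $|f|\le e[f]$ with probability at least $1-e^{-\beta}$. We use three known facts.

**(G1)** A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$. On the sphere $S^{N-1}$, the same holds with $b$ replaced by $\mathcal O(b/\sqrt N)$, up to a factor $2$ in the probability [14].

**(G2)** Let $B$ be fixed and let $G$ be standard Gaussian with $k$ columns. With probability at least $1-2e^{-t^2}$, every unit vector $z$ satisfies $\big|\|BGz\|-\|B\|_F\big|\lesssim\|B\|(\sqrt k+t)$. This follows from the two-sided Chevet inequality [14] and (G1).

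**(G3)** Let $A$ be a centered, jointly Gaussian matrix with both dimensions at most $LMN$. Put $\varsigma^2=\max(\|\mathbb EA^\top A\|,\|\mathbb EAA^\top\|)$, and let $v^2$ be the norm of the covariance matrix of its entries. Then

$$[\|A\|]\lesssim\varsigma\sqrt\ell\qquad\text{and}\qquad[\|A\|]\lesssim\varsigma+v\ell^{3/2}.$$

The first bound is the noncommutative Khintchine inequality combined with (G1). The second follows from the work of Bandeira, Boedihardjo and van Handel [15, Corollary 2.2 and Lemma 2.5].

By (G2), with probability $1-\mathcal O(e^{-\beta})$, for all $n$ and all unit $z$,

$$\big|\|HC_nz\|-1\big|\lesssim\theta,\qquad\big|\|Hx_n\|-1\big|\lesssim\sqrt{\ell/s}\le\theta/\ell.\tag{8}$$

We also always have

$$\big\|\bar y_n-Hx_n/\|Hx_n\|\big\|\le2\sigma.\tag{9}$$

The first lemma is the central one. It says that changing the system and changing the messages move the data in nearly orthogonal directions. Its right side contains $\|TX\|_F$ rather than $\|T\|_F$, which is why the conditioning of $T\mapsto TX$ never matters.

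**Lemma 1.** *With probability $1-\mathcal O(e^{-\beta})$, for all $T\in\mathcal H$ and all $\delta\in\mathbb R^{KN}$ orthogonal to $m$,*

$$\Big|\sum_n\langle Tx_n,HC_n\delta_n\rangle\Big|\lesssim\sqrt\theta\,\|TX\|_F\|\delta\|.$$

**Lemma 2.** *If $\kappa$ is large enough, then with probability $1-\mathcal O(e^{-\beta})$ the set $\mathcal D$ contains $H$ or $-H$.*

The third lemma converts rank into stable rank, and does not use the hypotheses of Theorem 2. Its matrix $\Sigma$ is one step of Tyler's iteration [16].

**Lemma 3.** *Let $B$ be an $r\times L$ matrix of rank $r$, and let $g_1,\dots,g_{100r}$ be independent standard Gaussian vectors. Put $\Sigma=r^{-1}\sum_nBg_ng_n^\top B^\top/\|Bg_n\|^2$. Then $\operatorname{sr}(\Sigma^{-1/2}B)\ge cr$ with probability $1-\mathcal O(e^{-cr})$, for an absolute $c>0$.*

We first deduce the theorems, and then prove the lemmas.

### B. Proof of Theorem 2

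Work on the events of (8) and Lemmas 1 and 2. Changing the signs of $H$ and $m$ if necessary, assume $H\in\mathcal D$. Write $A_Tz=(TC_nz_n)_n$ and $A=A_H$. Let $D$ divide the $n$th block of a vector by $\|Hx_n\|$, and put

$$\bar m=Dm,\qquad w=\bar y-A\bar m.$$

By (9), $\|w\|\le2\sigma\sqrt N$. For large $\kappa$ we have $\|w\|\le0.01\|\bar m\|$, together with the following properties.

1. The singular values of $A$ lie in $[0.99,1.01]$.
2. $\|A_T-A\|\le0.01$ for all $T\in\mathcal D$.
3. $|\langle A_T\bar m,A\delta\rangle|\le0.01\|A_T\bar m\|\|\delta\|$ for all $T\in\mathcal H$ and $\delta\perp\bar m$.

The first is (8), and the second follows from $H\in\mathcal D$. The third is Lemma 1 applied to $D\delta\perp m$, since $\langle A_T\bar m,A\delta\rangle=\langle A_Tm,AD\delta\rangle$ and $D$ is close to the identity. The minimum in (5) is attained because $\{A_T:T\in\mathcal D\}$ is compact.

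For every $T\in\mathcal D$,

$$\|A_T^\dagger\bar y-\bar m\|\le(0.01\|\bar m\|+\|w\|)/0.98\le0.021\|\bar m\|.$$

Hence every $z^{(t)}$ is a positive multiple of $\bar m+\delta^{(t)}$, where $\delta^{(t)}\perp\bar m$ and $\|\delta^{(t)}\|\le0.022\|\bar m\|$.

Fix $t$ and write $\delta=\delta^{(t)}$ and $T=T^{(t+1)}$. Rescaling $z^{(t)}$ in (5) only rescales the optimal $\gamma$. Comparing with the feasible pair $(H,1)$ for the vector $\bar m+\delta$, we obtain a $\gamma$ with

$$\|A_T(\bar m+\delta)-\gamma\bar y\|\le\|A\delta\|+\|w\|.\tag{10}$$

The right side is at most $0.04\|\bar m\|$, so $1/2\le|\gamma|\le2$.

Put $\xi=A_{T-\gamma H}\bar m$. The vector on the left of (10) equals $\xi+A\delta+(A_T-A)\delta-\gamma w$. Thus

$$\|\xi+A\delta\|\le\|A\delta\|+b,\qquad b=0.01\|\delta\|+3\|w\|.$$

Squaring and using property 3 gives

$$\|\xi\|^2-0.02\|\xi\|\|\delta\|\le2b\|A\delta\|+b^2\le(\|A\delta\|/10+10b)^2.$$

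Therefore $\|\xi\|\le0.221\|\delta\|+30\|w\|$. Since $\gamma\bar y=A_T\bar m-\xi+\gamma w$,

$$\|\gamma z^{(t+1)}-\bar m\|\le(\|\xi\|+2\|w\|)/0.98\le0.23\|\delta\|+32.7\|w\|.$$

The left side is at least the distance from $\bar m$ to the line spanned by $z^{(t+1)}$, which is at least $0.999\|\delta^{(t+1)}\|$. So $\|\delta^{(t+1)}\|\le\|\delta^{(t)}\|/4+33\|w\|$, and by induction

$$\|\delta^{(t)}\|\le4^{-t}\|\bar m\|+44\|w\|.$$

It follows that $\|\xi\|$ and $\|\gamma z^{(t+1)}-\bar m\|$ are both $\mathcal O\big((4^{-t}+\sigma)\sqrt N\big)$. Take $\alpha=\gamma$ for round $t+1$. Then

$$\alpha\hat m_n-m_n=\|y_n\|(\gamma z_n^{(t+1)}-\bar m_n)+\Big(\frac{\|y_n\|}{\|Hx_n\|}-1\Big)m_n,\qquad\frac{(\alpha^{-1}\hat H-H)x_n}{\|Hx_n\|}=\frac{\xi_n}\gamma,$$

and (6) follows. ∎

### C. Proof of Theorem 1

Under (a), take $s=2\kappa^2(K+\beta d/N+\ell^3)$. If $N\ge2\kappa\beta$, then (3) gives $\nu\le N/(2\kappa)$, so $N\ge\kappa(\nu+\beta)$. Otherwise $s\ge\kappa d$. Theorem 2 applies in both cases, and each message has relative error $\mathcal O(4^{-t}\sqrt N)$.

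Under (b), let $r=\lceil\kappa'(K+d/N+\ell^3)\rceil$, where $\kappa'$ is a large absolute constant. With suitable constants in (b), we have $r\le\operatorname{rank}(H)$ and $300r\le N$. Draw an independent $r\times M$ Gaussian matrix $S$, so that $SH$ has rank $r$ almost surely. Choose disjoint sets $J_1,J_2\subset[N]$ of size $100r$.

The directions of the vectors $Sy_n$, $n\in J_1$, determine the matrix $\Sigma$ of Lemma 3 for $B=SH$. Put $F=\Sigma^{-1/2}S$, and condition on an $F$ with $\operatorname{sr}(FH)\ge cr$.

The outputs $Fy_n$, $n\notin J_1$, form an instance of (1) with the known family $F\mathcal H$ and at least $2N/3$ inputs. Their codes are independent of $F$. By (3), this instance has $\nu\le d/(cr)\le N/(c\kappa')$. Since Theorem 2 holds for every family, it applies with $s=cr$ and recovers the messages outside $J_1$.

Repeat with $J_2$. Match the two scalars by least squares on a message outside $J_1\cup J_2$. This changes the relative errors by at most a constant factor. ∎

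### D. Proof of Lemma 1

*Independent perturbations.* Let $N/3\le N'\le N$ and $k\le K$. Let $X'\in\mathbb R^{L\times N'}$ and $G'_1,\dots,G'_{N'}\in\mathbb R^{L\times k}$ be independent standard Gaussian matrices. Let $\Phi$ be the least number such that

$$\Big|\sum_n\langle Tx_n',HG_n'\delta_n\rangle\Big|\le\Phi\,\|TX'\|_F\|\delta\|\qquad\text{for all }T\in\mathcal H,\ \delta\in\mathbb R^{kN'}.$$

We claim that

$$[\Phi]\lesssim\sqrt\theta.\tag{11}$$

Condition on $X'$. Let $\{F_j\}$ be an orthonormal basis of $\mathcal HX'$, and let $F_{j,n}$ be the $n$th column of $F_j$. Then $\Phi$ is the norm of the matrix $\Psi$ with entries

$$\Psi_{j,(n,i)}=\langle H^\top F_{j,n},g'_{n,i}\rangle,$$

where $g'_{n,i}$ is the $i$th column of $G'_n$. The columns of $\Psi$ are independent centered Gaussian vectors. Along a unit element $F\in\mathcal HX'$ with columns $f_n$, column $(n,i)$ has variance $\|H^\top f_n\|^2\le\|f_n\|^2/s$. Hence $v^2\le1/s$ and $\|\mathbb E\Psi\Psi^\top\|\le k/s$. The matrix $\mathbb E\Psi^\top\Psi$ is diagonal with entries $B_{nn}$, where

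$$B=\sum_jF_j^\top HH^\top F_j\in\mathbb R^{N'\times N'}.$$

The second bound of (G3) gives $[\Phi]\lesssim\theta+[\max_n\sqrt{B_{nn}}]$.

By (2), $\operatorname{tr}B\le\nu$. If $s\ge\kappa d$, then $\nu\le\theta^2$ and (11) follows.

Otherwise $N\ge\kappa(\nu+\beta)$, and we show that no single input carries much of this trace. If $h_i$ are the columns of $H$, then for every unit $o\in\mathbb R^{N'}$, Bessel's inequality gives

$$o^\top Bo=\sum_{i,j}\langle F_j,h_io^\top\rangle^2\le\|H\|_F^2=1.$$

For orthogonal $O$, the matrices $F_jO$ form an orthonormal basis of $\mathcal HX'O$. Since $X'O$ has the law of $X'$, the matrix $O^\top BO$ has the law of $B$. So $\sqrt{B_{nn}}$ has the law of $\|B^{1/2}o\|$, with $o$ uniform on the sphere and independent of $B$. This function of $o$ is $1$-Lipschitz and has mean at most $\sqrt{\nu/N'}$. By (G1) and a union bound,

$$\big[\max_n\sqrt{B_{nn}}\big]\lesssim\sqrt{(\nu+\beta+\log N)/N}\lesssim\sqrt\theta.$$

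The last step uses $\log N\le\sqrt N$ and $N\ge\theta^{-2}$. This proves (11).

*Rescalings of the inputs.* Write $\delta_n=a_nm_n+U_n\delta_n'$. Then $\sum_na_n=0$ and $C_n\delta_n=a_nx_n+G_n\delta_n'$. The terms $G_n\delta'_n$ are covered by (11). It remains to bound

$$f(a)=\sum_na_n\langle Tx_n,Hx_n\rangle,$$

in which the two factors are dependent. We may assume $N\ge2$.

Let $\pi$ be a uniformly random matching in $[N]$ with $N'=\lfloor N/2\rfloor$ pairs. Let $J_\pi$ be the orthogonal projector onto the vectors that sum to zero on each pair and vanish at any unmatched index. The matrix $\mathbb E_\pi J_\pi$ commutes with permutations, annihilates constants, and has trace $N'$. Therefore

$$a=\frac{N-1}{N'}\,\mathbb E_\pi J_\pi a,\qquad|f(a)|\le2\,\mathbb E_\pi|f(J_\pi a)|.$$

Fix $\pi$. On its $p$th pair $(i,j)$, let $J_\pi a$ have entries $(b_p,-b_p)$, and put

$$u_p=(x_i+x_j)/\sqrt2,\qquad u'_p=(x_i-x_j)/\sqrt2.$$

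These are independent standard Gaussian vectors, and

$$f(J_\pi a)=\sum_pb_p\langle Tu_p,Hu_p'\rangle+\sum_pb_p\langle Tu'_p,Hu_p\rangle.$$

Each sum has the form treated in (11), with $k=1$. Moreover, $\|b\|\le\|a\|$ and $\sum_p(\|Tu_p\|^2+\|Tu'_p\|^2)\le\|TX\|_F^2$. If $\Phi_\pi,\Phi'_\pi$ are the two corresponding constants, then for all $T$ and $a$,

$$|f(a)|\le2\,\mathbb E_\pi(\Phi_\pi+\Phi'_\pi)\,\|TX\|_F\|a\|.$$

By Minkowski's inequality and (11), $[\mathbb E_\pi(\Phi_\pi+\Phi_\pi')]\lesssim\sqrt\theta$. ∎

### E. Proof of Lemma 2

In parts 1–4 we study one anchor and write $N$ for $|I|$. This changes the bound on $\nu/N$ by a factor of at most $3$. Suprema over $T$ are over the Frobenius unit ball of $\mathcal H$. Let $\{E_j\}$ be an orthonormal basis of $\mathcal H$, and let $\Lambda=\Lambda(\mathcal H)$.

*1) A width inequality.* Let $\mathcal S$ be a symmetric set of matrices $b=[b_1,\dots,b_N]\in\mathbb R^{L\times N}$ with $\|b\|_F\le\rho$. Put $\omega(\mathcal S)=\mathbb E\sup_{b\in\mathcal S}\langle b,\Gamma\rangle$, with $\Gamma$ standard Gaussian. For independent standard Gaussian $L\times k$ matrices $G_n'$,

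$$\Big[\sup_{b\in\mathcal S}\sum_n\|G_n'^\top b_n\|\Big]\lesssim\omega(\mathcal S)+\rho\sqrt{Nk+\beta}.\tag{12}$$

Indeed, the supremum is the maximum of the seminorm $z\mapsto\sup_b\sum_n\langle b_n,G'_nz_n\rangle$ over the unit ball of the norm $\max_n\|z_n\|$. It is at most twice the maximum over a $1/2$-net of that ball, which needs at most $5^{Nk}$ points. At each point the seminorm is $\rho$-Lipschitz in the $G_n'$, and its mean is at most $\omega(\mathcal S)$ by Jensen's inequality. Now apply (G1) and a union bound.

*2) Auxiliary bounds.* The matrix $\Omega=\sum_jE_j^\top\Pi HH^\top\Pi E_j$ has trace at most $\nu$. Let $P$ project onto its eigenvectors with eigenvalue greater than $N/s$, and let $P^\perp=I-P$. This projector is used only in the proof. Since $\operatorname{rank}P\le\nu s/N$ and $I-\Pi\preceq\Lambda/N$,

$$\|H-\Pi HP^\perp\|_F\le\|(I-\Pi)H\|_F+\|HP\|_F\le2\sqrt{\nu/N}\lesssim\theta.\tag{13}$$

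Put $q=\|\Lambda^{1/2}\Pi HX\|_F$. Then $\mathbb Eq^2\le N\nu$, and $q$ is $\sqrt{N/s}$-Lipschitz in $X$. By (G1),

$$[q]\lesssim\theta N,\qquad[\|PX\|_F]\lesssim\theta\sqrt{Ns}.\tag{14}$$

Put $B_T=P^\perp T^\top\Pi H$. For $P'\in\{I,P^\perp\}$ we also have

$$\big[\sup_T\|B_TX\|_F\big]\lesssim\sqrt{N\ell/s},\qquad\big[\sup_T\|\Pi TP'X\|_F\big]\lesssim\sqrt{N\ell}.\tag{15}$$

Both follow from the first bound of (G3). For the map $T\mapsto B_TX$, we have $\varsigma^2\le N/s$, because for unit $T$ and any test matrix $Y$ of unit Frobenius norm,

$$\mathbb E\|B_TX\|_F^2\le N/s,\qquad\sum_j\mathbb E\langle Y,B_{E_j}X\rangle^2=\operatorname{tr}(Y^\top P^\perp\Omega P^\perp Y)\le N/s.$$

For the map $T\mapsto\Pi TP'X$, the corresponding quantities are at most $N$ and $\operatorname{tr}(Y^\top\Pi\Lambda\Pi Y)\le N$.

*3) The matrix $Z$ is nearly of rank one.* Put $b_n=T^\top\Pi\bar y_n$. We show that, with probability $1-\mathcal O(e^{-\beta})$,

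$$\sum_n\|C_n^\top b_n-\langle T,H\rangle m_n\|\lesssim\theta N\quad\text{whenever }\|T\|_F\le1,\ Q(T)\le\tau.\tag{16}$$

By (7), it suffices to bound $\sum_n\|G_n^\top b_n\|$ and $\sum_n|\langle x_n,b_n\rangle-\langle T,H\rangle|$. On the event (8), inequality (9) shows that the matrix with columns $\bar y_n$ equals $HX+W$, where $\|W\|_F\le\eta$ for a deterministic $\eta\lesssim\theta\sqrt{N/\ell}$.

For the first sum, observe that $b$ lies in the set

$$\mathcal S=\{T^\top\Pi(HX+W'):\|T\|_F\le1,\ \|W'\|_F\le\eta\}\cap\{b:\|b\|_F^2\le\tau\}.$$

This set depends on $X$ only, even if the noise depends on the $G_n$. We have

$$\langle T^\top\Pi(HX+W'),\Gamma\rangle=\langle T,\Pi HX\Gamma^\top\rangle+\langle W',\Pi T\Gamma\rangle,$$

and $\mathbb E_\Gamma\sum_j\langle E_j,\Pi HX\Gamma^\top\rangle^2=q^2$. Together with (15), this gives $\omega(\mathcal S)\lesssim q+\eta\sqrt{N\ell}$. Apply (12) conditionally on $X$, with $\rho=\sqrt\tau$. Since $\sqrt{\tau(NK+\beta)}\lesssim\theta N$, the first sum is $\mathcal O(\theta N)$ with the required probability.

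For the second sum, let $W_n$ be the columns of $W$, and write

$$\begin{aligned}\langle x_n,b_n\rangle-\langle T,H\rangle={}&\langle Px_n,b_n\rangle+\langle\Pi TP^\perp x_n,W_n\rangle\\&+\langle T,\Pi HP^\perp-H\rangle+\big(x_n^\top B_Tx_n-\operatorname{tr}B_T\big).\end{aligned}$$

Summed in absolute value over $n$, the first three terms contribute at most

$$\|PX\|_F\sqrt\tau+\eta\,\|\Pi TP^\perp X\|_F+N\|\Pi HP^\perp-H\|_F.$$

This is $\mathcal O(\theta N)$ by (13)–(15).

For the fourth term we decouple. By Jensen's inequality, we may replace $\operatorname{tr}B_T$ by $x_n'^\top B_Tx_n'$, where $X'$ is an independent copy of $X$. The vectors $u,u'=(x\pm x')/\sqrt2$ are independent standard Gaussians, and

$$x^\top B_Tx-x'^\top B_Tx'=u^\top B_Tu'+u'^\top B_Tu.$$

The set $\{B_TX:\|T\|_F\le1\}$ has width at most $q$. Hence (12) with $k=1$, followed by (14) and (15), gives

$$\Big[\sup_T\sum_n|x_n^\top B_Tx_n-\operatorname{tr}B_T|\Big]\le2\Big[\sup_T\sum_n|x_n'^\top B_Tx_n|\Big]\lesssim\theta N+\sqrt{N\ell/s}\,\sqrt{N+\beta}\lesssim\theta N.$$

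This proves (16).

*4) The semidefinite program.* Let $h\in\mathbb R^d$ be the coordinate vector of $H$, and write $Z=mh^\top+\Xi$, with $m$ restricted to $I$. Since $Q(H)\le N/s=\varepsilon^2\tau$, we have $\|\mathcal RH-H\|_F\le\varepsilon$. Apply (16) to $\mathcal RT$ and take $\kappa$ large. By duality,

$$\|\Xi^\top z\|\le2\varepsilon N\quad\text{whenever }\max_n\|z_n\|\le1.\tag{17}$$

We pass to the relaxation by a Grothendieck inequality, following the idea of Guédon and Vershynin [17]. The version we need [18] states that if $A\succeq0$, and $V_0\succeq0$ has unit diagonal, then

$$\operatorname{tr}(AV_0)\le\frac\pi2\max_{\chi_i=\pm1}\chi^\top A\chi.$$

Any feasible $V$ in (4) can be written as $D_0V_0D_0$, where $D_0$ is diagonal and $V_0$ is as above. For every sign vector $\chi$, the blocks of $D_0\chi$ have norm at most $1$. Taking $A=D_0\Xi\Xi^\top D_0$ and using (17), we get $\|V^{1/2}\Xi\|_F\le3\varepsilon N$.

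The matrix $mm^\top$ is feasible, so an optimal $V$ satisfies

$$\|V^{1/2}Z\|_F\ge\|Z^\top m\|\ge(1-2\varepsilon)N.$$

Since $V^{1/2}Z=(V^{1/2}m)h^\top+V^{1/2}\Xi$, its top singular value is at least $(1-8\varepsilon)N\ge N/2$. The singular vector equation then places its top right singular vector within $6\varepsilon$ of the line spanned by $h$, hence within $9\varepsilon$ of $h$ or $-h$.

Projection onto a convex set containing $\pm H$ does not increase this distance. So, for one choice of sign,

$$\Delta=\pm H_I-H\ \in\ \mathcal B:=\{T\in\mathcal H:\|T\|_F\le9\varepsilon,\ \|T\|\le2/\sqrt s\}.$$

*5) The region $\mathcal D$.* Suppose first that the data were split. For $n\notin I$, the matrix $C_n$ is independent of $\Delta$. By (G2) and a union bound, $\|\Delta C_n\|\le9\varepsilon+\mathcal O(\theta)$ for all such $n$. The two anchors are close to the same one of $\pm H$, because their inner product is nonnegative.

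If instead $s\ge\kappa d$, take a $1/2$-net of $\mathcal B$ in the norm whose unit ball is $\mathcal B$. It needs at most $5^d$ points. By (G2) and a union bound,

$$\max_n\sup_{T\in\mathcal B}\|TC_n\|\le18\varepsilon+\mathcal O\big(\sqrt{(K+d+\ell)/s}\big)=18\varepsilon+\mathcal O(\theta).$$

In both cases the failure probability is $\mathcal O(e^{-\beta})$, and the bound is below $1/200$ for large $\kappa$. ∎

### F. Proof of Lemma 3

Restricting to the row space and rescaling, assume that $B$ is $r\times r$ with $\|B\|_F=1$. Put $S_0=r^{-1}\sum_ng_ng_n^\top/\|Bg_n\|^2$. Then $B^\top\Sigma^{-1}B=S_0^{-1}$, so

$$\operatorname{sr}(\Sigma^{-1/2}B)=\lambda_{\min}(S_0)\operatorname{tr}S_0^{-1}.$$

We use the standard fact that an $n\times r$ standard Gaussian matrix, $n\ge r$, has all its singular values within $\sqrt r+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [14]. Each event below fails with probability $\mathcal O(e^{-cr})$.

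By Markov's inequality, $\mathbb P(\|Bg\|>20)\le1/400$. By Chernoff's bound, at most $r$ indices have $\|Bg_n\|>20$. There are at most $(100e)^r\le e^{6r}$ sets of $99r$ indices. Taking $t=5\sqrt r$, each such set of the $g_n$ has least singular value at least $3\sqrt r$. Hence $\lambda_{\min}(S_0)\ge9/400$.

In the other direction,

$$\mathbb P(\|Bg\|\le u)\le\sqrt e\ \mathbb Ee^{-\|Bg\|^2/2u^2}=\sqrt e\,\det(I+B^\top B/u^2)^{-1/2}\le\sqrt e\,u.$$

So at most $r/2$ indices have $\|Bg_n\|\le10^{-3}$, and they contribute to $S_0$ a matrix of rank at most $r/2$. The other indices contribute a matrix of norm at most $10^6r^{-1}\|\sum_ng_ng_n^\top\|=\mathcal O(1)$. At least $r/2$ eigenvalues of $S_0$ are therefore $\mathcal O(1)$, and $\operatorname{tr}S_0^{-1}\gtrsim r$. ∎

## IV. Examples

Suppose that, after a fixed unitary change of output basis, each row of $T\in\mathcal H$ lies in a fixed complex subspace of dimension at most $b$. Then $\nu\le b$. Indeed, the complexification of $\mathcal HX$ lies in a direct sum of row spaces of dimension at most $b$. For that direct sum, $\Lambda$ (formed with adjoints) is diagonal with entries at most $b$, and $\Lambda$ is monotone under inclusion.

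**Unstructured systems.** For $\mathcal H=\mathbb R^{M\times L}$ we have $\nu\le L$, and this remains true after any linear transformation of the outputs. The proof of Theorem 1(b), with $r$ of order $K+\ell^3$, shows that *every* matrix of rank $\gtrsim K+\ell^3$ is recovered up to scale from $N\gtrsim L$ unknown inputs. The matrix may have a large kernel and any condition number. Even with known inputs, $L$ of them are necessary.

**Time-varying channels.** Let the spreading function of $H$ be supported on a known set of $d$ delay–Doppler cells, of any shape. A single coded message is decoded without pilots when $\operatorname{sr}(H)\gtrsim K+d+\ell^3$.

**Varying blur, crosstalk and aliasing.** Matrices with $b$ free entries per row have $\nu\le b$. So do arbitrary filters followed by $b$-fold decimation, as one sees in the Fourier basis. In both cases, $N\gtrsim b+\beta$ inputs suffice when $\operatorname{sr}(H)\gtrsim K+\ell^3$.

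**Convolutions.** The case $b=1$ gives stable recovery in the setting of [1], by a different algorithm, when

$$L\gtrsim\mu_h^2(K+\ell^3),\qquad N\gtrsim\beta.$$

No logarithm multiplies $K$, the message coherence $\mu_m$ of [1] does not appear, and the frequency response may have zeros.

**Failure of nuclear norm minimization.** Fix a unit vector $v$, and let $\mathcal H=\{aI+uv^\top:a\in\mathbb R,\ u\in\mathbb R^L\}$, $H=I$ and $\|m_n\|=1$. For large $L$, Theorem 1(a) applies with $N$ of order $\beta$ and $K$ of order $L$.

The lifted solution $H\otimes m$ has nuclear norm $\sqrt{LN}$. Let $\phi_n\in\mathbb R^{KN}$ equal $C_n^\top v/\|C_n^\top v\|^2$ in block $n$ and zero elsewhere. Then $\sum_n(y_nv^\top)\otimes\phi_n$ produces the same data. With probability $1-\mathcal O(Ne^{-cK})$, its nuclear norm is at most $2N\sqrt{L/K}$. The direct analogue of the program in [1] therefore fails with that probability whenever $N<K/4$.

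## V. Conclusion

For every linear family of systems, inputs from known Gaussian subspaces can be decoded once the stable rank of the system is a constant multiple of the number of unknowns per input, apart from an additive polylogarithmic term. With about $K+\sqrt d$ noiseless inputs or more, rank alone suffices. The reason is that the joint law of the normalized inputs is invariant under rotations that mix them. This separates changes of the system from changes of the messages, whatever the family.

The constants are large and have not been optimized, and no numerical experiments were run. We do not know whether rank alone permits efficient recovery when $N$ is much smaller than $K+\sqrt d$.
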